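\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Gr}{{\rm gph\,}}
\newcommand{\co}{{\rm conv\,}}
\newcommand{\ri}{{\rm ri\,}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\Span}{{\rm span\,}}
\newcommand{\argmax}{\mathop{\rm arg\,max}}
\newcommand{\xb}{\bar x}
\newcommand{\yb}{\bar y}
\newcommand{\zb}{\bar z}
\newcommand{\vb}{\bar v}
\newcommand{\db}{\bar d}
\newcommand{\yba}{\bar y^\ast}
\newcommand{\vba}{\bar v^\ast}
\newcommand{\zba}{\bar z^\ast}
\newcommand{\lb}{\bar\lambda}
\newcommand{\Lb}{\bar\Lambda}
\newcommand{\Kb}{{\bar K}}
\newcommand{\K}{{\cal K}}
\newcommand{\T}{{\cal T}}
\newcommand{\F}{{\cal F}}
\newcommand{\Sc}{{\cal S}}
\newcommand{\Lsp}{{\cal L}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\skalp}[1]{\langle #1\rangle}
\newcommand{\mv}{\,\vert\,}

\newtheorem{definition}{Definition}
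\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title{Sharp optimality conditions for mathematical programs with equilibrium constraints without 2-nondegeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study programs constrained by a generalized equation that involves the regular normal cone to an inequality system with nonunique multipliers. Gfrerer and Ye obtained sharp necessary optimality conditions for such programs when the inequality system is 2-nondegenerate. We remove this hypothesis, weaken the constraint qualification on the program itself and strengthen the conclusion. The multipliers have a simpler form and exist in every critical direction. Under the remaining assumptions of Gfrerer and Ye, the new conditions are equivalent to B-stationarity.
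\end{abstract}

\section{Introduction}
Our subject is the {\em mathematical program with equilibrium constraints}
\begin{align*}
{\rm (MPEC)}\qquad\min_{x,y}\quad&F(x,y)\\
\mbox{s.t.}\quad&0\in\phi(x,y)+\widehat N_\Gamma(y),\\
&G(x,y)\leq0,
\end{align*}
with $\Gamma:=\{y\mv g(y)\le0\}$. The mappings $F$, $\phi$ and $G$ from $\R^n\times\R^m$ to $\R$, $\R^m$ and $\R^p$ are of class $C^1$, and $g:\R^m\to\R^q$ is of class $C^2$.

The traditional treatment replaces the generalized equation by the system
\[0=\phi(x,y)+\nabla g(y)^T\lambda,\qquad 0\le-g(y)\perp\lambda\ge0,\]
which leads to a {\em mathematical program with complementarity constraints} (MPCC). When $\lambda$ is not unique, this step can destroy the constraint qualifications that (MPEC) satisfies \cite{AHO,GY17}. Working with the limiting normal cone to $\Gr\widehat N_\Gamma$ has its own obstacle. Even under the Mangasarian--Fromovitz constraint qualification (MFCQ), this cone is not determined by the first two derivatives of $g$ at the reference point \cite{GO16a}.

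The tangent cone to $\Gr\widehat N_\Gamma$, in contrast, is known as soon as the system $g(y)\le0$ is metrically subregular \cite{GO16b,GY17}. Gfrerer \cite{Gfr19} built his linearized M-stationarity conditions on repeated passage to tangent cones, and made them explicit for (MPEC) under a weakening of the constant rank condition. Gfrerer and Ye \cite[Theorem 5]{GY} obtained explicit conditions under a different hypothesis, the {\em 2-nondegeneracy} of $g$ in every nonzero direction of the lower level critical cone. Theirs is the closest result to ours. The recent second-order theory of Benko et al.\ \cite{BGYZZ} covers more general constraints, but under an assumption that makes the multiplier locally single-valued and Lipschitzian.

The role of 2-nondegeneracy is to ensure that a tangent to $\Gr\widehat N_\Gamma$ with nonzero first component determines its multiplier uniquely. This property is easily lost. It fails, for instance, if the lower level consists of two independent blocks, one with several multipliers and the other with a nonzero critical cone.

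Our main result, Theorem \ref{ThMain}, improves \cite[Theorem 5]{GY} in three respects.
\begin{itemize}
\item The 2-nondegeneracy hypothesis is deleted, and nothing is assumed in its place.
\item The constraint qualification for (MPEC) is relaxed to an exact penalty inequality for the linearized problem.
\item Multipliers are obtained for {\em every} critical direction, and two of the four unknown faces in \cite{GY}, as well as the auxiliary direction $\delta v$, disappear. As a consequence the conditions characterize B-stationarity (Corollary \ref{CorB}), which those of \cite{GY} do not, even under 2-nondegeneracy.
\end{itemize}
One detail of \cite[Theorem 5]{GY} has to be corrected: a set of extreme multipliers occurring in its case (b) must be replaced by its convex hull. Example \ref{ExConv} shows that this is necessary under the hypotheses of \cite{GY} as well.

The proof rests on two facts. First, the tangent cones to $\Gr\widehat N_\Gamma$ belong to a class of cones which is stable under taking tangent cones. Second, a fixed point argument gives a multiplier rule for every cone in this class, polyhedral or not. The idea of characterizing B-stationarity by multipliers in all critical directions is taken from Gfrerer's extended M-stationarity for disjunctive programs \cite{Gfr14}. A topological argument was used by Harder \cite{Harder} to obtain M-multipliers with additional sign conditions for MPCCs. In our setting the lower level multiplier has to be found along with the other multipliers.

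Section 2 collects the tools we need. Section 3 describes the linearized problem and our assumption. Tangents of tangents are computed in Section 4, and Section 5 contains two multiplier rules. In Section 6 we prove the optimality conditions and compare them with earlier ones.

As to notation, $\Ball$ is the closed Euclidean unit ball, $C^\circ$ is the polar cone of $C$, and $[v]:=\R v$. For a closed convex set $C$ we write $\Pi_C$ for the projection onto $C$ and $0^+C$ for its recession cone. The lineality space of a convex cone $C$ is $\Lsp(C):=C\cap(-C)$.

\section{Preliminaries from variational analysis and polyhedral geometry}
We refer to \cite{RW} for background. The {\em tangent cone} $T_\Omega(\zb)$ to a set $\Omega$ at $\zb\in\Omega$ consists of the limits of the sequences $(z_k-\zb)/t_k$ with $z_k\in\Omega$ and $t_k\downarrow0$. The {\em regular normal cone} is $\widehat N_\Omega(\zb):=T_\Omega(\zb)^\circ$, written $N_\Omega(\zb)$ if $\Omega$ is convex. The {\em critical cone} is $\K_\Omega(\zb,z^*):=T_\Omega(\zb)\cap[z^*]^\perp$. A set is {\em locally polyhedral} near a point if, in some neighborhood of this point, it agrees with a finite union of convex polyhedra.

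\begin{definition}
Consider the problem of minimizing $f$ over $\Omega:=\{z\mv P(z)\in D\}$, with $f$ and $P$ of class $C^1$, and let $\zb\in\Omega$.
\begin{enumerate}
\item[(i)] The point $\zb$ is {\em B-stationary} if $-\nabla f(\zb)\in\widehat N_\Omega(\zb)$.
\item[(ii)] The {\em generalized Guignard constraint qualification} (GGCQ) holds at $\zb$ if $\widehat N_\Omega(\zb)=\{d\mv\nabla P(\zb)d\in T_D(P(\zb))\}^\circ$.
\item[(iii)] The {\em metric subregularity constraint qualification} (MSCQ) holds at $\zb$ if there is $\gamma>0$ with $\dist(z,\Omega)\le\gamma\,\dist(P(z),D)$ for all $z$ near $\zb$.
\end{enumerate}
\end{definition}
Every local minimizer is B-stationary. Exact penalization is inherited by the linearization.

\begin{lemma}\label{LemPen}
If $P(\zb)\in D$ and $\zb$ is a local minimizer of $f+\kappa\,\dist(P(\cdot),D)$, where $\kappa>0$, then
\[\skalp{\nabla f(\zb),d}+\kappa\,\dist\big(\nabla P(\zb)d,T_D(P(\zb))\big)\ge0\quad\mbox{for all }d.\]
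\end{lemma}
\begin{proof}
Given $\tau\in T_D(P(\zb))$, take $t_k\downarrow0$ and $\tau_k\to\tau$ with $P(\zb)+t_k\tau_k\in D$. For large $k$,
\[0\le f(\zb+t_kd)-f(\zb)+\kappa\norm{P(\zb+t_kd)-P(\zb)-t_k\tau_k}.\]
Divide by $t_k$, pass to the limit and minimize over $\tau$.
\end{proof}

Let $C$ be a convex polyhedral cone. Its faces are the finitely many sets $C\cap[s]^\perp$ with $s\in C^\circ$, and the smallest one is $\Lsp(C)$. For $w\in C$ we have $N_C(w)=C^\circ\cap[w]^\perp$, and the smallest face containing $w$ is
\begin{equation}\label{EqFace}
\F_C(w):=\{u\in C\mv w-tu\in C\mbox{ for some }t>0\}.
\end{equation}
It is obtained by turning the inequalities active at $w$ into equations. Applying this to the description of $C^\circ$ by the generators of $C$ gives
\begin{equation}\label{EqConj}
\F_{C^\circ}(s)^\circ=C-(C\cap[s]^\perp),\qquad s\in C^\circ.
\end{equation}
For convex polyhedral cones $C_1,C_2$ and a matrix $M$, the Farkas lemma yields
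\begin{equation}\label{EqFarkas}
\{u\in C_1\mv Mu\in C_2\}^\circ=C_1^\circ+M^TC_2^\circ.
\end{equation}

We use three classical theorems.
\begin{itemize}
\item (Hoffman \cite{Hof}) The solution set of a system of linear inequalities is Lipschitz continuous, in the Hausdorff distance, on the set of right-hand sides for which it is nonempty. In particular, a solvable system has a solution whose norm is at most a constant times the norm of the right-hand side.
\item (Frank and Wolfe \cite{FW}) A quadratic function bounded below on a nonempty convex polyhedron attains its infimum there.
\item (Kakutani \cite{Kak}) A mapping of a nonempty compact convex subset of a Euclidean space into itself, with closed graph and nonempty convex values, has a fixed point.
\end{itemize}

\begin{lemma}\label{LemEven}
Let $S$ be the unit sphere of a Euclidean space $W\ne\{0\}$, and let $f:S\to W$ be continuous with $f(-u)=f(u)$. Then $f(u)\in[u]$ for some $u\in S$.
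\end{lemma}
\begin{proof}
This is trivial if $\dim W=1$. Otherwise, if the claim fails, the normalized line segments from $u$ to $f(u)$ form a homotopy between the identity and $f/\norm f$. Thus $f/\norm f$ has degree one. But an even self-map of a sphere has even degree, cf.\ \cite[Section 2.2, Exercise 14]{Hat}.
\end{proof}

\section{Constraint qualifications and the linearized problem}
From now on $\zb=(\xb,\yb)$ is feasible for (MPEC) and $\yba:=-\phi(\zb)$. Derivatives without an argument are evaluated at $\zb$ or $\yb$. The constraints read
\[P(x,y):=\big(y,-\phi(x,y),G(x,y)\big)\in D:=\Gr\widehat N_\Gamma\times\R^p_-.\]
We abbreviate
\[H(\lambda):=\nabla^2(\lambda^Tg)(\yb),\qquad B(v,u):=\big(v^T\nabla^2g_i(\yb)u\big)_{i=1}^q,\]
so that $\skalp{\lambda,B(v,u)}=v^TH(\lambda)u$. The lower level critical cone and multiplier set are
\[\Kb:=\{v\mv\nabla g\,v\in T_{\R^q_-}(g(\yb))\}\cap[\yba]^\perp,\qquad\Lb:=\{\lambda\in N_{\R^q_-}(g(\yb))\mv\nabla g^T\lambda=\yba\}.\]

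\begin{definition}
A pair $(K,\Lambda)$, consisting of a convex polyhedral cone $K\subseteq\R^m$ and a convex polyhedron $\Lambda\subseteq\R^q_+$, is {\em admissible} if
\[\Lambda(v):=\argmax\{v^TH(\lambda)v\mv\lambda\in\Lambda\}\ne\emptyset\quad\mbox{for all }v\in K.\]
For such a pair we put
\[\T(K,\Lambda):=\{(v,H(\lambda)v+z^*)\mv v\in K,\ \lambda\in\Lambda(v),\ z^*\in N_K(v)\}.\]
\end{definition}
Note that $\Lambda(v)$ is a face of $\Lambda$ and that $v\mapsto\Lambda(v)$ has closed graph.

\begin{theorem}[{\cite[Proposition 4.3(iii)]{GM}, \cite[Theorem 4]{GY17}}]\label{ThTan}
If MSCQ holds for $g(y)\in\R^q_-$ at $\yb$, then $(\Kb,\Lb)$ is admissible and $T_{\Gr\widehat N_\Gamma}(\yb,\yba)=\T(\Kb,\Lb)$.
\end{theorem}
The tangent cone to the product of a set and a convex polyhedron is the product of the tangent cones. In the situation of Theorem \ref{ThTan} we therefore have
\[T_D(P(\zb))=\T(\Kb,\Lb)\times\bar Y,\qquad\bar Y:=T_{\R^p_-}(G(\zb)).\]
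We call $d\in\R^n\times\R^m$ a {\em critical direction} if $\nabla P\,d\in T_D(P(\zb))$ and $\skalp{\nabla F,d}\le0$. The direction $d=0$ is included.

\begin{assumption}\label{Ass}
\begin{enumerate}
\item[(i)] The system $g(y)\in\R^q_-$ satisfies MSCQ at $\yb$.
\item[(ii)] There is $\kappa>0$ such that $\skalp{\nabla F,d}+\kappa\,\dist\big(\nabla P\,d,T_D(P(\zb))\big)\ge0$ for all $d$.
\end{enumerate}
\end{assumption}

\begin{proposition}\label{PropCQ}
Assumption \ref{Ass}(ii) holds in each of the following cases.
\begin{enumerate}
\item[(a)] $\zb$ is B-stationary, GGCQ holds at $\zb$, and the system $\nabla P\,d\in T_D(P(\zb))$ satisfies MSCQ at $d=0$.
\item[(b)] $\zb$ is a local minimizer of $F+\kappa\,\dist(P(\cdot),D)$ for some $\kappa>0$.
\item[(c)] The only critical direction is $0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\delta(d):=\dist(\nabla P\,d,T_D(P(\zb)))$ and $C:=\{d\mv\delta(d)=0\}$. In case (a) we have $-\nabla F\in C^\circ$, and by homogeneity the estimate $\dist(d,C)\le\gamma\delta(d)$ holds for all $d$. Hence $\skalp{\nabla F,d}\ge-\norm{\nabla F}\dist(d,C)\ge-\gamma\norm{\nabla F}\delta(d)$. Case (b) is Lemma \ref{LemPen}. In case (c), $\delta$ is bounded away from zero on the compact set $\{d\mv\norm d=1,\ \skalp{\nabla F,d}\le0\}$, and the claim follows by homogeneity.
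\end{proof}
By case (a), a local minimizer satisfying \cite[Assumption 1]{GY} satisfies Assumption \ref{Ass}. Both constraint qualifications in (a) follow from MSCQ for $P(z)\in D$, see \cite[Remark 1]{Gfr19}, and a point-based test for the latter is given in \cite[Theorem 5]{GY17}.

\section{Computing tangents of tangents without 2-nondegeneracy}
Throughout this section $(K,\Lambda)$ is admissible. Since $\Lambda\subseteq\R^q_+$, the set $E$ of its extreme points is finite and nonempty, and $\Lambda=\Lambda_0+0^+\Lambda$ with $\Lambda_0:=\co E$. Admissibility means that
\begin{equation}\label{EqRec}
u^TH(\mu)u\le0\quad\mbox{for all }u\in K,\ \mu\in0^+\Lambda.
\end{equation}
In particular, $\Lambda(v)\cap\Lambda_0\neq\emptyset$ for all $v\in K$.

\begin{lemma}\label{LemConvex}
In the definition of $\T(K,\Lambda)$ one may restrict $\lambda$ to $\Lambda(v)\cap\Lambda_0$. The set $\T(K,\Lambda)$ is a closed cone. For every sufficiently large $\rho$ there is a proper, lower semicontinuous, strongly convex function $h$ with
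\[(v,v^*)\in\T(K,\Lambda)\iff v^*+\rho v\in\partial h(v).\]
\end{lemma}
\begin{proof}
Write $\lambda\in\Lambda(v)$ as $\lambda^0+\mu$ with $\lambda^0\in\Lambda_0$ and $\mu\in0^+\Lambda$. By \eqref{EqRec}, $\lambda^0\in\Lambda(v)$ and $v^TH(\mu)v=0$. Thus $v$ maximizes $u^TH(\mu)u$ over $K$, and so $H(\mu)v\in N_K(v)$. This term can be absorbed in $z^*$, which proves the first claim. For $\rho>\max_{\lambda\in E}\norm{H(\lambda)}$ let
\[h(v):=\tfrac12\max_{\lambda\in E}v^T(H(\lambda)+\rho I)v\quad\mbox{if }v\in K,\qquad h(v):=\infty\quad\mbox{otherwise.}\]
The equivalence follows from the sum and maximum rules of convex analysis. It implies that the cone $\T(K,\Lambda)$ is closed.
\end{proof}

Fix $(\vb,\vba)\in\T(K,\Lambda)$ and let $C:=\{v^*\mv(\vb,v^*)\in\T(K,\Lambda)\}$. We define the {\em derived pair} at $(\vb,\vba)$ by
\[K':=(C-\vba)^\circ,\qquad\Lambda':=\{\lambda\in\Lambda(\vb)\mv\vba-H(\lambda)\vb\in N_K(\vb)\}.\]
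For any $\lb\in\Lambda'$ and $\zba:=\vba-H(\lb)\vb$, the set $C-\vba$ is the sum of $\{H(\lambda-\lb)\vb\mv\lambda\in\Lambda(\vb)\}$ and $N_K(\vb)-\zba$. Both summands contain $0$, whence
\begin{equation}\label{EqKprime}
K'=\{u\in\K_K(\vb,\zba)\mv B(\vb,u)\in T_{\Lambda(\vb)}(\lb)^\circ\}.
\end{equation}
In particular, the right-hand side does not depend on the choice of $\lb\in\Lambda'$.

The next result extends the tangent cone formula of \cite[Proposition 5]{GY}, where $\Lambda'$ is a singleton. It can also be deduced from the second-order calculus of Poliquin and Rockafellar for fully amenable functions \cite[Chapter 13]{RW}. We give a direct proof.

\begin{proposition}\label{PropTanTan}
The pair $(K',\Lambda')$ is admissible and $T_{\T(K,\Lambda)}(\vb,\vba)=\T(K',\Lambda')$. Moreover, $[\vb]\subseteq K'$ and $\Lambda'(u+t\vb)=\Lambda'(u)$ for all $u\in K'$, $t\in\R$.
\end{proposition}
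\begin{proof}
{\bf Step 1.} We prove everything except the tangent cone formula. Let $\mu\in0^+\Lambda'$. Then $\mu\in0^+\Lambda$, $\vb^TH(\mu)\vb=0$ and $-H(\mu)\vb\in N_K(\vb)$. For $u\in K'\subseteq T_K(\vb)$ and small $t>0$ we have $\vb+tu\in K$, and \eqref{EqRec} gives
\[0\ge(\vb+tu)^TH(\mu)(\vb+tu)\ge t^2u^TH(\mu)u.\]
Hence $(K',\Lambda')$ is admissible. Formula \eqref{EqKprime} shows that $\pm\vb\in K'$ and that $K'\perp\vba-H(\lambda)\vb$ for all $\lambda\in\Lambda'$. Thus $u^TH(\lambda)\vb$ is independent of $\lambda\in\Lambda'$ for every $u\in K'$, including $u=\vb$. This gives $\Lambda'(u+t\vb)=\Lambda'(u)$.

{\bf Step 2.} We prove the inclusion ``$\subseteq$''. Let $t_k\downarrow0$, $(u_k,u_k^*)\to(u,u^*)$ and $v_k:=\vb+t_ku_k\in K$, and suppose that
\[\vba+t_ku_k^*=H(\lambda_k)v_k+z_k^*,\qquad\lambda_k\in\Lambda(v_k)\cap\Lambda_0,\quad z_k^*\in N_K(v_k).\]
After passing to a subsequence, the set $Z:=\Lambda(v_k)\times N_K(v_k)$ does not depend on $k$, and $(\lambda_k,z_k^*)\to(\lb,\zba)\in Z$. Letting $k\to\infty$ we see that $Z\subseteq\Lambda(\vb)\times N_K(\vb)$ and $\vba=H(\lb)\vb+\zba$. In particular, $\lb\in\Lambda'$. For all $(\hat\lambda,\hat z^*)\in Z$ and $(\lambda,z^*)\in\Lambda(\vb)\times N_K(\vb)$,
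\begin{align}
0&\ge\tfrac12v_k^TH(\lambda-\hat\lambda)v_k+\skalp{z^*-\hat z^*,v_k}\nonumber\\
&=t_k\skalp{H(\lambda-\hat\lambda)\vb+z^*-\hat z^*,u_k}+\tfrac12t_k^2u_k^TH(\lambda-\hat\lambda)u_k.\label{EqExpand}
\end{align}
Dividing by $t_k$ and passing to the limit shows that every point $H(\hat\lambda)\vb+\hat z^*$ with $(\hat\lambda,\hat z^*)\in Z$ maximizes $\skalp{\cdot,u}$ over $C$. This applies to $\vba$ and to $c_k:=H(\lambda_k)\vb+z_k^*$. Hence $u\in K'$ and
\[u_k^*-H(\lambda_k)u_k=(c_k-\vba)/t_k\in(K')^\circ\cap[u]^\perp=N_{K'}(u),\]
so that $u^*-H(\lb)u\in N_{K'}(u)$. Now use \eqref{EqExpand} with $(\hat\lambda,\hat z^*)=(\lb,\zba)$, with an arbitrary $\lambda\in\Lambda'$ and with $z^*=\vba-H(\lambda)\vb$. The term of order $t_k$ vanishes, and we obtain $u^TH(\lambda-\lb)u\le0$. Thus $\lb\in\Lambda'(u)$ and $(u,u^*)\in\T(K',\Lambda')$.

{\bf Step 3.} We prove the inclusion ``$\supseteq$''. Choose $\rho$ so large that Lemma \ref{LemConvex} applies to both pairs, with functions $h$ and $h'$. The mappings $(\partial h)^{-1}$ and $(\partial h')^{-1}$ are single-valued and Lipschitzian on $\R^m$. Given $(u,u^*)\in\T(K',\Lambda')$, define $u_t$ for $t>0$ by
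\[\vb+tu_t=(\partial h)^{-1}\big(\vba+\rho\vb+t(u^*+\rho u)\big).\]
Since $\vb=(\partial h)^{-1}(\vba+\rho\vb)$, the $u_t$ are bounded and have a cluster point $\tilde u$ as $t\downarrow0$. From $(\vb,\vba)+t(u_t,u^*+\rho u-\rho u_t)\in\T(K,\Lambda)$ we infer that $(\tilde u,u^*+\rho u-\rho\tilde u)$ is tangent to $\T(K,\Lambda)$ at $(\vb,\vba)$. By Step 2 it belongs to $\T(K',\Lambda')$. Hence $\tilde u=(\partial h')^{-1}(u^*+\rho u)=u$, and this tangent is $(u,u^*)$.
\end{proof}

Regular normals are now handled by the minimax argument of \cite{GO16b} and \cite[Proposition 6]{GY}, which we phrase as a separation argument.

\begin{proposition}\label{PropReg}
Let $(w^*,w)\in\widehat N_{\T(K,\Lambda)}(\vb,\vba)$. Let $\Sigma\subseteq\Lambda'$ be a finite set meeting $\Lambda'(u)$ for every $u\in K'$, for instance the set of extreme points of $\Lambda'$. Then there are $\lb\in\co\Sigma$ and $\eta\in T_{\Lambda(\vb)}(\lb)$ such that, with $\zba:=\vba-H(\lb)\vb$,
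\[w\in\K_K(\vb,\zba),\quad B(\vb,w)\in T_{\Lambda(\vb)}(\lb)^\circ,\quad w^*+H(\lb)w-2H(\eta)\vb\in\K_K(\vb,\zba)^\circ.\]
\end{proposition}
\begin{proof}
By Proposition \ref{PropTanTan}, $(w^*,w)\in\T(K',\Lambda')^\circ$. Testing with $\{0\}\times(K')^\circ$ gives $w\in K'$. Testing with $(u,H(\lambda)u)$, $\lambda\in\Sigma\cap\Lambda'(u)$, gives $\min_{\lambda\in\Sigma}\skalp{w^*+H(\lambda)w,u}\le0$ for all $u\in K'$. The compact convex set $\{w^*+H(\lambda)w\mv\lambda\in\co\Sigma\}$ therefore cannot be strictly separated from $(K')^\circ$, so it meets $(K')^\circ$. It remains to apply \eqref{EqKprime} and \eqref{EqFarkas}.
\end{proof}

\section{Multiplier rules for the linearized problem}
In this section $(K,\Lambda)$ is admissible, $Y\subseteq\R^p$ is a convex polyhedral cone and $T:=\T(K,\Lambda)\times Y$. We are given a matrix $A$, a vector $c$ and a number $\kappa>0$ such that
\begin{equation}\label{EqPen}
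\skalp{c,d}+\kappa\,\dist(Ad,T)\ge0\quad\mbox{for all }d.
\end{equation}

\subsection{Selection of the lower level multiplier}
The following rule is the key to the main theorem. It replaces the polyhedrality which 2-nondegeneracy provides in \cite{GY}.

\begin{proposition}\label{PropFix}
There are $\lb\in\Lambda$ and $\omega=(w^*,w,\sigma)\in\kappa\Ball$ with
\begin{equation}\label{EqRule}
c+A^T\omega=0,\qquad\sigma\in Y^\circ,\qquad w\in K,\qquad w^*+H(\lb)w\in\F_K(w)^\circ.
\end{equation}
Suppose in addition that $L\subsetneq K$ is a subspace with $\Lambda(v+l)=\Lambda(v)$ for all $v\in K$, $l\in L$. Then one can achieve $\lb\in\Lambda(\hat u)$ for some unit vector $\hat u\in K\cap L^\perp$.
\end{proposition}
\begin{proof}
{\bf Step 1.} With every $(\omega,\lambda)\in\kappa\Ball\times\Lambda_0$, $\omega=(w^*,w,\sigma)$, we associate
\begin{gather*}
d:=-(c+A^T\omega),\qquad a:=\Pi_Y(\sigma),\qquad\hat w:=\Pi_K(w),\qquad z^*:=w-\hat w=\Pi_{K^\circ}(w),\\
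v:=\Pi_{K\cap(\hat w-K)}\big(w^*+H(\lambda)w\big),\qquad r:=Ad-\big(v,H(\lambda)v+z^*,a\big).
\end{gather*}
The polyhedron $K\cap(\hat w-K)$ contains $0$, and by Hoffman's theorem it depends continuously on $\hat w\in K$. Hence all these quantities are continuous functions of $(\omega,\lambda)$.

The numbers $\skalp{z^*,v}$ and $\skalp{z^*,\hat w-v}$ are nonpositive and their sum is zero. Thus both vanish, and $z^*\in N_K(v)$. Further, since $v$ is a projection onto a convex set containing $0$,
\begin{equation}\label{EqProj}
\skalp{w^*+H(\lambda)w,v}\ge\norm v^2.
\end{equation}

Call $(\omega,\lambda)$ {\em balanced} if $\skalp{\omega,r}=\kappa\norm r$ and $\lambda\in\Lambda(v)$. For a balanced pair we have $Ad-r\in T$, so \eqref{EqPen} and \eqref{EqProj} yield
\begin{align*}
0\le\skalp{c,d}+\skalp{\omega,r}&=\skalp{c+A^T\omega,d}-\skalp{w^*+H(\lambda)w,v}-\skalp{w,z^*}-\skalp{\sigma,a}\\
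&\le-\norm d^2-\norm v^2-\norm{z^*}^2-\norm a^2.
\end{align*}
The equations $d=0$, $a=0$ and $z^*=0$ are the first three conditions in \eqref{EqRule}. The equation $v=0$ says that $w^*+H(\lambda)w$ is polar to $K\cap(w-K)$, and by \eqref{EqFace} this set generates the cone $\F_K(w)$. Thus every balanced pair satisfies \eqref{EqRule}.

{\bf Step 2.} For $e\in K$ consider the mapping
\[\Phi_e(\omega,\lambda):=\{\omega'\in\kappa\Ball\mv\skalp{\omega',r}=\kappa\norm r\}\times\big(\Lambda(v+e)\cap\Lambda_0\big)\]
of $\kappa\Ball\times\Lambda_0$ into itself. It has closed graph and nonempty convex values, and hence a fixed point by Kakutani's theorem. A fixed point of $\Phi_0$ is balanced. This proves the first assertion.

{\bf Step 3.} We prove the second assertion when $K$ is not a subspace. Choose $e\in K$ with $-e\notin K$. Let $(\omega_k,\lambda_k)$ be a fixed point of $\Phi_{e/k}$, with associated vector $v_k$. Then $v_k+e/k\notin L$, since otherwise $-e/k\in K+L=K$. Let $u_k\in K\cap L^\perp$ be the normalized projection of $v_k+e/k$ onto $L^\perp$. Then $\lambda_k\in\Lambda(u_k)$. For any cluster point $(\omega,\lb,\hat u)$ of $(\omega_k,\lambda_k,u_k)$, the pair $(\omega,\lb)$ is balanced and $\lb\in\Lambda(\hat u)$.

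{\bf Step 4.} Finally let $K$ be a subspace. Then $v=\Pi_K(w^*+H(\lambda)w)$ is linear in $\omega$. The function
\[\Delta(\omega,\lambda):=\tfrac12\big(\norm d^2+\norm v^2+\norm{z^*}^2+\norm a^2\big)\]
is a sum of differentiable convex functions of $\omega$, and $\nabla_\omega\Delta=-r$. Thus every minimizer $\omega$ of $\Delta(\cdot,\lambda)$ over $\kappa\Ball$ satisfies $\skalp{\omega,r}=\kappa\norm r$. By strict convexity of the squared norm, all minimizers give the same vector $v=:v(\lambda)$. By compactness, $v(\cdot)$ is continuous on $\Lambda_0$.

Let $W:=K\cap L^\perp\ne\{0\}$. For unit vectors $u\in W$ let $\lambda_k(u)$ be the unique maximizer of $u^TH(\lambda)u-\norm\lambda^2/k$ over $\Lambda_0$. The mapping $\lambda_k(\cdot)$ is continuous and even. Lemma \ref{LemEven} provides unit vectors $u_k\in W$ with $\Pi_W\big(v(\lambda_k(u_k))\big)\in[u_k]$. A cluster point $(\hat u,\lb)$ of $(u_k,\lambda_k(u_k))$ satisfies $\lb\in\Lambda(\hat u)$ and $v(\lb)\in t\hat u+L$ for some $t\in\R$. Hence $\lb\in\Lambda(t\hat u)=\Lambda(v(\lb))$, and $\lb$ forms a balanced pair with any minimizer of $\Delta(\cdot,\lb)$.
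\end{proof}

\subsection{Existence of regular multipliers}
The next lemma is the alternative of Gfrerer \cite[Propositions 1, 2]{Gfr19}, whose proof uses a quadratic program of Benko and Gfrerer \cite{BG}. We include the argument because we assume only \eqref{EqPen}.

\begin{lemma}\label{LemAlt}
At least one of the following statements holds.
\begin{enumerate}
\item[(i)] There are $\tau\in T$ and $\omega\in\widehat N_T(\tau)$ with $c+A^T\omega=0$.
\item[(ii)] There is $\db$ with $\skalp{c,\db}=0$ and $A\db=(\vb,\vba,a)\in T$ such that $\vb\ne0$ and $\T(K,\Lambda)$ is not locally polyhedral near $(\vb,\vba)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the problem
\begin{equation}\label{EqQP}
\min_{d,\tau}\ \skalp{c,d}+\tfrac12\norm{Ad-\tau}^2\quad\mbox{s.t.}\quad\tau\in T.
\end{equation}
If it has a solution $(d,\tau)$, then (i) holds with $\omega:=Ad-\tau$. Suppose that it has none. Let $(d_k,\tau_k)$ be a minimizing sequence and $r_k:=Ad_k-\tau_k$. By \eqref{EqPen} we have $\skalp{c,d_k}\ge-\kappa\norm{r_k}$. Hence the infimum is finite, and $r_k$ and $\skalp{c,d_k}$ are bounded.

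Write $\tau_k=(v_k,H(\lambda_k)v_k+z_k^*,a_k)$ with $\lambda_k\in\Lambda(v_k)\cap\Lambda_0$ and $z_k^*\in N_K(v_k)$. We may assume that $N:=N_K(v_k)$ does not depend on $k$. The triple $(d_k,z_k^*,a_k)$ solves the linear system
\[Ad-(0,z^*,a)=r_k+(v_k,H(\lambda_k)v_k,0),\quad\skalp{c,d}=\skalp{c,d_k},\quad z^*\in N,\quad a\in Y.\]
Replacing it by another solution changes neither feasibility nor the objective value. By Hoffman's theorem we may thus assume that $\norm{(d_k,\tau_k)}\le\gamma(1+\norm{v_k})$ with a constant $\gamma$. Since \eqref{EqQP} has no solution, $\norm{v_k}\to\infty$. A cluster point $\db$ of $d_k/\norm{v_k}$ satisfies $\skalp{c,\db}=0$ and $A\db=(\vb,\vba,a)\in T$ with $\norm\vb=1$.

If $\T(K,\Lambda)$ is not locally polyhedral near $(\vb,\vba)$, we have (ii). Otherwise $T_1:=T_T(A\db)$ is a finite union of convex polyhedral cones, and $T$ agrees with $A\db+T_1$ near $A\db$. Since $\db$ minimizes the left-hand side of \eqref{EqPen}, Lemma \ref{LemPen} shows that \eqref{EqPen} holds with $T_1$ in place of $T$. By the Frank--Wolfe theorem, applied to each piece of $T_1$, problem \eqref{EqQP} with $T_1$ in place of $T$ is solvable. We get $\tau\in T_1$ and $\omega\in\widehat N_{T_1}(\tau)$ with $c+A^T\omega=0$. As $\widehat N_{T_1}(\tau)=\widehat N_{T_1}(t\tau)=\widehat N_T(A\db+t\tau)$ for small $t>0$, (i) holds.
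\end{proof}

\section{Optimality conditions for (MPEC)}
\begin{definition}\label{DefStat}
Let $\vb\in\Kb$, $\lb\in\Lb(\vb)$ and $\zba\in N_\Kb(\vb)$, and put
\[\K:=\K_\Kb(\vb,\zba),\qquad\Sc:=T_{\Lb(\vb)}(\lb).\]
The triple $(\vb,\lb,\zba)$ is {\em stationary} if there are a face $\F^v$ of $\K$, a face $\F^\lambda$ of $\Sc$ and multipliers $w\in\F^v$, $\eta\in\Sc-\F^\lambda$, $\sigma\in\R^p_+$ such that
\begin{subequations}\label{EqOC}
\begin{align}
&\nabla_xF-\nabla_x\phi^Tw+\nabla_xG^T\sigma=0,\label{EqOCa}\\
&\nabla_yF-\nabla_y\phi^Tw+\nabla_yG^T\sigma-H(\lb)w+2H(\eta)\vb\in-(\F^v)^\circ,\label{EqOCb}\\
&B(\vb,w)\in(\Sc-\F^\lambda)^\circ,\label{EqOCc}\\
&\sigma_iG_i(\zb)=0,\quad i=1,\dots,p.\label{EqOCd}
\end{align}
\end{subequations}
It is {\em regularly stationary} if one can take $\F^v=\K$ and $\F^\lambda=\Lsp(\Sc)$, so that $\Sc-\F^\lambda=\Sc$.
\end{definition}
As in \cite{GY}, we fix for every $z^*\in\Kb^\circ$ a set $\Sigma(0,z^*)$ of extreme points of $\Lb$ which meets $\Lb(u)$ for all $u\in\Kb\cap[z^*]^\perp$.

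\begin{theorem}\label{ThMain}
Let $\zb$ satisfy Assumption \ref{Ass}. In particular, $\zb$ may be any local minimizer of (MPEC) satisfying \cite[Assumption 1]{GY}.
\begin{enumerate}
\item[(i)] For every critical direction $\db=(\delta x,\vb)$ there is a stationary triple $(\vb,\lb,\zba)$, with multipliers satisfying $\norm{(w,\sigma)}\le\kappa$, such that
\begin{equation}\label{EqLink}
\nabla\phi\,\db+H(\lb)\vb+\zba=0,\qquad\sigma_i\skalp{\nabla G_i,\db}=0,\quad i=1,\dots,p.
\end{equation}
Let $(K',\Lambda')$ be the pair derived from $(\Kb,\Lb)$ at $(\vb,-\nabla\phi\,\db)$. Unless $K'=[\vb]$, one can also achieve $\lb\in\Lambda'(\hat u)$ for some nonzero $\hat u\in K'\cap[\vb]^\perp$.
\item[(ii)] At least one of the following cases occurs.
\begin{enumerate}
\item[(a)] There is a regularly stationary triple with $\vb\ne0$.
\item[(b)] $\Lsp(\Kb)=\{0\}$, and there is a regularly stationary triple $(0,\lb,\zba)$ with $\lb\in\co\Sigma(0,\zba)$.
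\item[(c)] There is a critical direction $\db=(\delta x,\vb)$ with $\skalp{\nabla F,\db}=0$ and $\vb\neq0$ such that $T_{\Gr\widehat N_\Gamma}(\yb,\yba)$ is not locally polyhedral near $(\vb,-\nabla\phi\,\db)$.
\end{enumerate}
\end{enumerate}
\end{theorem}
\begin{proof}
Put $c:=\nabla F$, $A:=\nabla P$ and $T:=\T(\Kb,\Lb)\times\bar Y$. By Theorem \ref{ThTan} and Assumption \ref{Ass}, inequality \eqref{EqPen} holds. For $\omega=(w^*,w,\sigma)$, the equation $c+A^T\omega=0$ consists of \eqref{EqOCa} and
\begin{equation}\label{EqY}
\nabla_yF+w^*-\nabla_y\phi^Tw+\nabla_yG^T\sigma=0.
\end{equation}

(i) A critical direction $\db$ minimizes the left-hand side of \eqref{EqPen}. By Lemma \ref{LemPen} and Proposition \ref{PropTanTan}, inequality \eqref{EqPen} remains true when $T$ is replaced by
\[T_T(A\db)=\T(K',\Lambda')\times T_{\bar Y}(\nabla G\,\db).\]
We apply Proposition \ref{PropFix} to this cone, with $L=[\vb]$ if $K'\ne[\vb]$. We obtain $\lb\in\Lambda'$ with the asserted maximality property and $\omega\in\kappa\Ball$ satisfying \eqref{EqOCa}, \eqref{EqY} and
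\[\sigma\in N_{\R^p_-}(G(\zb))\cap[\nabla G\,\db]^\perp,\qquad w\in K',\qquad w^*+H(\lb)w\in\F_{K'}(w)^\circ.\]
With $\zba:=-\nabla\phi\,\db-H(\lb)\vb\in N_\Kb(\vb)$, we have $\sigma\ge0$, \eqref{EqOCd} and \eqref{EqLink}. By \eqref{EqKprime}, $w\in\K$ and $B(\vb,w)\in\Sc^\circ$. Choose the faces
\begin{equation}\label{EqChoice}
\F^v:=\F_\K(w),\qquad\F^\lambda:=\Sc\cap[B(\vb,w)]^\perp.
\end{equation}
Then $w\in\F^v$ and \eqref{EqOCc} holds. From \eqref{EqFace} and \eqref{EqKprime} we get
\[\F_{K'}(w)=\{u\in\F^v\mv B(\vb,u)\in\F_{\Sc^\circ}(B(\vb,w))\}.\]
By \eqref{EqFarkas} and \eqref{EqConj} there is thus some $\eta\in\Sc-\F^\lambda$ with $w^*+H(\lb)w-2H(\eta)\vb\in(\F^v)^\circ$. Eliminating $w^*$ by means of \eqref{EqY} gives \eqref{EqOCb}.

(ii) The second alternative of Lemma \ref{LemAlt} is case (c). In the first alternative we have $(\vb,\vba)\in\T(\Kb,\Lb)$, a regular normal $(w^*,w)$ at this point and $\sigma\in N_{\R^p_-}(G(\zb))$ satisfying \eqref{EqOCa} and \eqref{EqY}.

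{\bf Case I: $\vb\ne0$.} Proposition \ref{PropReg} and \eqref{EqY} give (a).

{\bf Case II: $\vb=0$ and $\Lsp(\Kb)=\{0\}$.} The derived pair is $(K_1,\Lb)$ with $K_1:=\Kb\cap[\vba]^\perp$. Proposition \ref{PropReg} with $\Sigma=\Sigma(0,\vba)$ gives (b), with $\zba=\vba$.

{\bf Case III: $\vb=0$ and $\Lsp(\Kb)\ne\{0\}$.} With $K_1$ as before, $(w^*,w)\in\T(K_1,\Lb)^\circ$. Pick $0\ne\hat v\in\Lsp(\Kb)=\Lsp(K_1)$ and $\hat\lambda\in\Lb(\hat v)$. Both points $\pm(\hat v,H(\hat\lambda)\hat v)$ lie in $\T(K_1,\Lb)$. Hence $(w^*,w)$ is orthogonal to them, and so it is a regular normal to $\T(K_1,\Lb)$ at $(\hat v,H(\hat\lambda)\hat v)$. Proposition \ref{PropReg}, applied to $(K_1,\Lb)$, yields $\lb\in\Lb(\hat v)$ and the conditions of regular stationarity, with $\hat v$ in place of $\vb$ and a cone $K_1\cap[\hat z^*]^\perp$, $\hat z^*\in K_1^\circ$, in place of $\K$. This cone is a face of $K_1$ and hence of $\Kb$. It therefore equals $\Kb\cap[\zba]^\perp=\K_\Kb(\hat v,\zba)$ for some $\zba\in\Kb^\circ=N_\Kb(\hat v)$. Thus (a) holds for the triple $(\hat v,\lb,\zba)$.
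\end{proof}

No first-order information is lost in part (i).

\begin{corollary}\label{CorB}
Let MSCQ hold for $g(y)\in\R^q_-$ at $\yb$ and for $\nabla P\,d\in T_D(P(\zb))$ at $0$, and let GGCQ hold at $\zb$. Then $\zb$ is B-stationary if and only if every critical direction $(\delta x,\vb)$ admits a stationary triple $(\vb,\lb,\zba)$ satisfying \eqref{EqLink}.
\end{corollary}
\begin{proof}
Necessity follows from Proposition \ref{PropCQ}(a) and Theorem \ref{ThMain}(i). Conversely, let $\db=(\delta x,\vb)$ be critical and take such a triple. Since $\pm\vb\in\Lsp(\K)\subseteq\F^v$, the left-hand side of \eqref{EqOCb} is orthogonal to $\vb$. Adding the product of \eqref{EqOCa} with $\delta x$ and using \eqref{EqLink}, we find
\[0=\skalp{\nabla F,\db}+\skalp{w,\zba}+2\vb^TH(\eta)\vb.\]
The second term vanishes because $w\in\K$, and the third because $\eta\in\Span(\Lb(\vb)-\lb)$. Hence no critical direction satisfies $\skalp{\nabla F,\db}<0$. Every tangent $d$ to the feasible set satisfies $\nabla P\,d\in T_D(P(\zb))$, so $\zb$ is B-stationary.
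\end{proof}

\begin{remark}\label{RemCompare}
Let us spell out how Theorem \ref{ThMain} contains \cite[Theorem 5]{GY}. That theorem assumes in addition 2-nondegeneracy, that is,
\begin{equation}\label{Eq2ND}
\mu\in\Span(\Lb(v)-\Lb(v)),\quad H(\mu)v\in\Span N_\Kb(v)\quad\Longrightarrow\quad\mu=0
\end{equation}
for all $0\ne v\in\Kb$. It asserts \eqref{EqOC} for one triple, with $\F^v$ and $\Sc-\F^\lambda$ replaced by differences $\F^v_1-\F^v_2$ and $\F_1^\lambda-\F_2^\lambda$ of nested faces of $\K$ and $\Sc$. These are coupled by a vector $\delta v\in\ri\F_2^v$ with $B(\vb,\delta v)\in\Sc^\circ$ and $\F_1^\lambda=\Sc\cap[B(\vb,\delta v)]^\perp$. Definition \ref{DefStat} is the particular choice
\[\delta v=0,\quad\F_1^v=\F^v,\quad\F_2^v=\Lsp(\K),\quad\F_1^\lambda=\Sc,\quad\F_2^\lambda=\F^\lambda.\]
Cases (a) and (b) of Theorem \ref{ThMain}(ii) are the cases with the same names in \cite{GY}. Case (c), combined with part (i), gives the remaining case there.

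The only deviation is that case (b) is stated in \cite{GY} with $\lb\in\Sigma(0,\zba)$. The underlying result \cite[Proposition 6]{GY} yields the convex hull, and Example \ref{ExConv} shows that it cannot be omitted.
\end{remark}

\begin{example}[Failure of 2-nondegeneracy]\label{ExTwo}
We start from the constraints of \cite[Example 1]{GY}, where $x\in\R^2$, $y\in\R^3$ and
\begin{gather*}
\phi(x,y)=(y_1-x_1,\,y_2-x_2,\,-1),\qquad g(y)=(y_3+\tfrac12y_1^2,\,y_3+\tfrac12y_2^2),\\
G(x,y)=(-x_1-2x_2,\,-2x_1-x_2).
\end{gather*}
As noted there, \cite[Assumption 1]{GY} and \eqref{Eq2ND} hold at the origin, which is the minimizer of $F=x_1+x_2-\frac32(y_1+y_2)-y_3$. Here $\Kb=\R^2\times\{0\}$ and $\Lb$ is the unit simplex in $\R^2$. Conditions \eqref{EqOCa} and \eqref{EqOCb} read
\begin{equation}\label{EqEx}
\nabla_xF+(w_1,w_2)=(\sigma_1+2\sigma_2,2\sigma_1+\sigma_2),\qquad\nabla_{y_i}F-(1+\lb_i)w_i+2\eta_i\vb_i=0,\quad i=1,2.
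\end{equation}

Now take two independent copies of this program and add their objectives. Adding the two penalty inequalities shows that Assumption \ref{Ass} holds. Consider the critical direction with $\delta x=(\frac43,\frac53)$ and $\vb=(1,1,0)$ in the first block and with zero second block. Implication \eqref{Eq2ND} fails for $\mu=(0,0,1,-1)$, so \cite[Theorem 5]{GY} does not apply. Theorem \ref{ThMain} does. In the first block, \eqref{EqLink} and \eqref{EqEx} give
\[\lb=(\tfrac13,\tfrac23),\qquad\sigma=0,\qquad w=(-1,-1,0),\qquad\eta=(\tfrac1{12},-\tfrac1{12}).\]
In the second block, \eqref{EqLink} leaves $\lb$ free. However, \eqref{EqEx} requires $w_i=-3/(2+2\lb_i)\ge-1$ for $i=1,2$, which holds only for $\lb=(\frac12,\frac12)$. Thus $\Lambda'$ is a segment, and exactly one of its points gives a stationary triple.
\end{example}

\begin{example}[The convex hull in case (b)]\label{ExConv}
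Let $x,y\in\R^4$, $\hat y:=(y_1,y_2,y_3)$ and
\[Q(y):=\hat y^TM\hat y=-y_1^2+y_2^2+y_3^2+4y_3(y_1-y_2),\qquad M:=\begin{pmatrix}-1&0&2\\0&1&-2\\2&-2&1\end{pmatrix}.\]
Consider at the origin the program without $G$ given by
\begin{gather*}
F=-(x_1+x_2+x_3)+\tfrac12(y_1+y_2)+13y_3,\qquad\phi=-x-(0,0,0,1),\\
g=(y_4+\tfrac12Q(y),\,y_4-\tfrac12Q(y),\,-y_1,\,-y_2,\,-y_3).
\end{gather*}
MFCQ holds for $g$ and $\nabla P$ is surjective, so \cite[Assumption 1]{GY} holds. We have $\Kb=\R^3_+\times\{0\}$. The set $\Lb$ is a segment parametrized by $s:=\lambda_1-\lambda_2\in[-1,1]$. All principal minors of $M$ are nonzero, which implies \eqref{Eq2ND}.

Let $\hat y\ge0$ and $t:=|y_1-y_2|$. If $Q(y)\ge0$ and $y_1\ge y_2$, then $t^2\le y_3^2+4y_3t$, so $t\le5y_3$. If $Q(y)\le0$ and $y_2\ge y_1$, then $t^2\le4y_3t$, so $t\le4y_3$. Hence
\begin{equation}\label{EqEst}
\hat y\ge0,\quad sQ(y)\ge0\quad\Longrightarrow\quad s(y_1-y_2+y_3)\le6|s|y_3.
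\end{equation}
A multiplier $\lambda$ at a feasible point satisfies $sQ(y)\ge0$ and $|s|\le1+x_4$, and
\[F=-s(y_1-y_2+y_3)+\lambda_3+\lambda_4+\lambda_5+\tfrac12(y_1+y_2)+13y_3.\]
By \eqref{EqEst}, $F\ge0$ when $x_4\le1$. Thus the origin is a local minimizer.

In our conditions, and equally in those of \cite{GY}, equation \eqref{EqOCa} forces $w=(1,1,1,0)$. Put $\zeta:=\nabla_yF-H(\lb)w=(\frac12-s,\frac12+s,13-s,0)$. Multiplying \eqref{EqOCb} by $\vb$ gives $\skalp{\zeta,\vb}=0$, and by \eqref{EqEst} this implies $\vb=0$. So we are in case (b). Since $w\in\ri\Kb$, we have $\K=\Kb$, and $\zeta\in-\Kb^\circ$ means $|s|\le\frac12$. Hence $\lb$ is not an extreme point of $\Lb$.
\end{example}

\begin{example}[GGCQ does not suffice for part (i)]
Let $x\in\R$, $y\in\R^4$, $Q(y):=-y_1y_2+\frac12y_3^2$ and
\[F=y_2+y_3,\qquad\phi=(x,y_2,0,-1),\qquad g=(y_4+Q(y),\,y_4-Q(y)).\]
MFCQ holds for $g$. A point is feasible if and only if $y_4=-|Q(y)|$ and, for some $s=\lambda_1-\lambda_2\in[-1,1]$,
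\[x=sy_2,\qquad y_2=sy_1,\qquad sy_3=0,\qquad sQ(y)=|Q(y)|.\]
If $s=0$, this gives $x=y_2=y_3=0$. If $s\ne0$, then $sQ(y)=-s^2y_1^2$, and $(x,y)=0$. The feasible set is thus the $y_1$-axis, and the origin is a minimizer. By Theorem \ref{ThTan}, the linearized cone is described by the same relations with $y_4=0$, so GGCQ holds. For the direction $\db=0$, conditions \eqref{EqOCa} and \eqref{EqOCb} become
\[w_1=0,\qquad sw_2=0,\qquad w_2=1+sw_1,\qquad sw_3=1,\]
which is inconsistent. Hence Assumption \ref{Ass}(ii) cannot be replaced by local optimality and GGCQ.
\end{example}

The faces can be eliminated from Theorem \ref{ThMain}(i) altogether. For $\vb\in\Kb$ let
\[I(\vb):=\{i\mv g_i(\yb)=0,\ \skalp{\nabla g_i,\vb}=0\},\qquad J(\vb):=\{i\mv\lambda_i>0\mbox{ for some }\lambda\in\Lb(\vb)\}\subseteq I(\vb).\]

\begin{theorem}\label{ThIndex}
Let Assumption \ref{Ass} hold. For every critical direction $\db=(\delta x,\vb)$ there are $\lb\in\Lb(\vb)$, $\zba\in N_\Kb(\vb)$, $w\in[\zba]^\perp$, $s\in\R^m$, $\xi,\eta\in\R^q$ and $\sigma\in\R^p_+$ such that \eqref{EqOCa}, \eqref{EqOCd} and \eqref{EqLink} hold and, with $\alpha:=\nabla g\,w$ and $\beta:=\nabla g\,s+B(\vb,w)$,
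\begin{subequations}
\begin{align}
&\nabla_yF-\nabla_y\phi^Tw+\nabla_yG^T\sigma-H(\lb)w+\nabla g^T\xi+2H(\eta)\vb=0,\qquad\nabla g^T\eta=0,\label{EqIa}\\
&\xi_i=0\ \ (i\notin I(\vb)),\qquad\alpha_i\le0,\quad\lb_i\alpha_i=0,\quad\xi_i\alpha_i\le0\ \ (i\in I(\vb)),\label{EqIb}\\
&\eta_i=0\ \ (i\notin J(\vb)),\qquad\beta_i\le0,\quad\lb_i\beta_i=0,\quad\eta_i\beta_i\le0\ \ (i\in J(\vb)).\label{EqIc}
\end{align}
\end{subequations}
\end{theorem}
\begin{proof}
Take the elements from Theorem \ref{ThMain}(i), with the faces \eqref{EqChoice}. Let $C:=\{u\mv\skalp{\nabla g_i,u}\le0,\ i\in I(\vb)\}$. Then $T_\Kb(\vb)=C\cap[\nabla g^T\lb]^\perp$ is a face of $C$, and $\K$ is a face of $T_\Kb(\vb)$. Hence $\alpha_i\le0$ and $\lb_i\alpha_i=0$ for $i\in I(\vb)$, and $\F^v=\F_C(w)$. Consequently $(\F^v)^\circ$ consists of the vectors $\nabla g^T\xi$ with $\xi$ as in \eqref{EqIb}, and \eqref{EqOCb} becomes the first equation in \eqref{EqIa}.

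Being a face of $\Lb$, the set $\Lb(\vb)$ equals $\{\lambda\in\Lb\mv\lambda_i=0,\ i\notin J(\vb)\}$. Thus
\[\Sc=\{\mu\mv\nabla g^T\mu=0,\ \ \mu_i=0\mbox{ if }i\notin J(\vb),\ \ \mu_i\ge0\mbox{ if }\lb_i=0\}.\]
Since $B(\vb,w)\in\Sc^\circ$, the Farkas lemma gives $s$ with $\beta_i\le0$ and $\lb_i\beta_i=0$ for $i\in J(\vb)$. Write $\eta=\mu-\mu'$ with $\mu\in\Sc$ and $\mu'\in\F^\lambda$. Then $\nabla g^T\eta=0$, and $\eta_i=0$ for $i\notin J(\vb)$. In the sum $\sum_{i\in J(\vb)}\mu_i'\beta_i=\skalp{\mu',B(\vb,w)}=0$ every term is nonpositive. Hence $\beta_i<0$ implies $\mu_i'=0$ and $\eta_i=\mu_i\ge0$. This proves \eqref{EqIc}.
\end{proof}

We close with a comparison with the MPCC reformulation. For the single direction $\db=0$ the term $H(\eta)\vb$ drops out. Condition \eqref{EqIb} then says, for each index with $g_i(\yb)=\lb_i=0$, that either $\xi_i\alpha_i=0$ or $\alpha_i<0<\xi_i$. Thus the conditions for $\db=0$ imply M-stationarity of $(\xb,\yb,\lb)$ for the MPCC. The last example shows that this property and the conditions of \cite{GY}, even taken together, are weaker than Theorem \ref{ThMain}(i).

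\begin{example}
Take one copy of the constraints in Example \ref{ExTwo}, so that all qualification conditions of \cite{GY} hold, and let $F=x_1-\frac32y_1$ and $\lb=(\frac12,\frac12)$. System \eqref{EqEx} holds with $\vb=0$, $w=(-1,0,0)$ and $\sigma=0$. Hence $(0,0,\lb)$ is M-stationary for the MPCC. The system also holds with
\[\vb=(1,-1,0),\qquad w=(-\tfrac12,\tfrac12,0),\qquad\eta=(\tfrac38,-\tfrac38),\qquad\sigma=(\tfrac16,\tfrac16).\]
Here $\Sc=[(1,-1)]$ and $B(\vb,w)=(-\frac12,-\frac12)\in\Sc^\circ$. Thus $(\vb,\lb,0)$ is regularly stationary with $\vb\ne0$, and the conclusion of \cite[Theorem 5]{GY} holds.

On the other hand, $\db=((1,2),(1,1,0))$ satisfies the linearized constraints with $\lambda=(0,1)$, and $\skalp{\nabla F,\db}=-\frac12$. By the proof of Corollary \ref{CorB}, this critical direction admits no stationary triple satisfying \eqref{EqLink}. Theorem \ref{ThMain}(i) therefore rejects the origin.
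\end{example}

\end{document}
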